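# How Many Comparisons Survive Greedy Filtering?

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity judgments collected from people usually contradict one another, and are often filtered before a metric is learned from them. The filter of McFee and Lanckriet (2010) reads relative comparisons in random order and keeps each one that does not close a directed cycle. It is described there as a 1/2-approximation for maximum acyclic subgraph, but the cited guarantee belongs to a different algorithm.

We show that the filter is a constant-factor approximation, and that the factor is less than 1/2. On every directed graph it keeps at least 1/500 of the edges in expectation. On some almost acyclic graphs it keeps less than a 0.458 fraction with high probability. A constant-fraction guarantee also holds for arbitrary systems of linear inequalities, with no dependence on the dimension.

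## 1 Introduction

Systems for retrieval and recommendation often learn their notion of similarity from people. A convenient form of supervision is the relative comparison $(i,j,k,\ell)$, which asks that $i$ and $j$ be placed closer together than $k$ and $\ell$. McFee and Lanckriet (2010) represent it by a directed edge from the pair $(i,j)$ to the pair $(k,\ell)$, and show that a set of comparisons has a Euclidean embedding exactly when this graph is acyclic. Before learning, they scan the edges in random order and discard any edge that would close a cycle.

An embedding that satisfies the surviving comparisons must violate every discarded one. Its accuracy on the original data is therefore fixed by the filter, which leads to the question:

> "What fraction of the comparisons is the filter guaranteed to keep?"

McFee and Lanckriet give the approximation ratio as 1/2, citing Berger and Shor (1990). However, the algorithm of Berger and Shor scans *vertices*, and keeps the larger of the incoming and outgoing edge sets at each. That algorithm is now well understood (Zhou, 2026), and no efficient algorithm has a better constant ratio if the Unique Games Conjecture holds and P ≠ NP (Guruswami et al., 2011). The edge scan is instead a randomly ordered version of the ranked pairs rule (Tideman, 1987), and we know of no earlier analysis of its ratio.

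Maximality alone gives no constant. If the path $1\to2\to\dots\to n$ is scanned first, all edges $j\to i$ with $j\ge i+2$ are discarded, and only $n-1$ of $\binom n2$ edges survive. Random order is known to help when all conflicts are between two constraints: greedy selection then discards at most twice the necessary number in expectation (Veldt, 2024). We will see that no such bound holds for cycles.

One might also regard the first edges kept as a training sample for the final order. Uniform convergence bounds become informative once the sample is a sufficiently large multiple of the dimension (Vapnik and Chervonenkis, 1971; see Kontorovich and Larsen, 2026, for halfspaces). Here, we can count on only about one edge per vertex, and a sample of that size can be fitted whatever its orientations.

### 1.1 Contributions

We prove three results. First, the filter keeps at least $m/500$ of the $m$ edges of any directed graph in expectation (Theorem 3). Second, the same filter keeps an absolute constant fraction of any system of linear inequalities, in any dimension (Theorem 6). Third, there are graphs in which almost all edges could be kept, but the filter keeps a fraction of at most $1/\sqrt2-1/4+o(1)$ (Theorem 8). The worst-case ratio between the expected output and a maximum acyclic subgraph therefore satisfies
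$$
\frac1{500}\;\le\;\text{ratio}\;\le\;\frac1{\sqrt2}-\frac14=0.4571\ldots
$$

Section 2 develops the sampling inequality behind both guarantees. Section 3 applies it to graphs, and Section 4 to linear inequalities. We construct the counterexample in Section 5, and conclude in Section 6.

### 1.2 Preliminaries

Let $E$ be a collection of $m$ constraints, with repetitions allowed. We consider two settings.

- In the *graph setting*, $E$ is the edge set of a directed graph without loops. A *pattern* is the set of forward edges of a total order on the vertices.
- In the *linear setting*, each $e\in E$ is a halfspace $\{w\in\mathbb R^d:\langle a_e,w\rangle\ge b_e\}$ with *normal* $a_e\ne0$. A *pattern* is the set of all constraints satisfied by a given point.

A set of constraints is *consistent* if it is contained in a pattern. This means acyclic in the first setting and feasible in the second.

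> **Algorithm 1** Greedy filter
>
> **Input:** constraints $E$
> **Output:** a consistent set $K\subseteq E$
>
> 1. Set $K\leftarrow\emptyset$.
> 2. For each $e\in E$ in uniformly random order, add $e$ to $K$ if $K\cup\{e\}$ is consistent.

The output $K$ is a maximal consistent set, so it is itself a pattern. For a vector $F$ indexed by $E$, we write $F(S)=\sum_{e\in S}F_e$. Logarithms are natural.

## 2 A sampling view of filtering

One early decision can affect all later ones, so we will not follow the run of Algorithm 1. We use only that its output is a pattern containing many of the early constraints. This will suffice because *small* patterns are too few to fit even a small random sample.

### 2.1 Arrival times and scales

Let each constraint arrive at the points of its own Poisson process of rate 1, independently of the others. Let $t_e$ be the first arrival time of $e$. Sorting by $t_e$ gives a uniformly random order.

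The meaning of "early" depends on how dense the instance is around $e$. We express this by a deterministic *scale* $s_e>0$, to be chosen later, and put
$$
E_\tau=\{e\in E:s_e\ge\tau\}\qquad(\tau>0).
$$

Fix $T,L>0$, and let $F_e$ be the number of arrivals of $e$ in $[0,T/s_e]$. Let the $F'_e$ be Poisson variables with means $LT/s_e$, independent of each other and of all arrivals. Put
$$
U=F+F',\qquad D_\tau=\{e\in E_\tau:U_e>0\}.
$$
For $0<\theta<1$, we measure the number of small patterns by
$$
Z_\tau=\sum_Q\theta^{U(Q)},
$$
where $Q$ ranges over the *distinct* intersections of patterns with $D_\tau$. Note that $Z_\tau=1$ when $E_\tau$ is empty.

### 2.2 From early constraints to all constraints

The next lemma is a weighted form of the ghost sample argument of Vapnik and Chervonenkis (1971). As in Komlós et al. (1992), the ghost sample $F'$ will be much larger than the real one.

**Lemma 1.** *Let $0<\mu<1<\lambda$ satisfy $\theta=(\lambda+L\mu)/(1+L)$. If $P$ is any pattern chosen as a function of the arrivals, then*
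$$
LT\log(1/\mu)\,\mathbb E|P|\;\ge\;\log\lambda\cdot\mathbb E\sum_{e\in P}s_eF_e\;-\int_0^\infty\mathbb E\log Z_\tau\,d\tau. \tag{1}
$$

*Proof.* Fix $\tau$ and condition on $U$. The $F_e$ are then independent binomial variables with parameters $U_e$ and $1/(1+L)$. For every fixed set $Q$,
$$
\mathbb E\left[\lambda^{F(Q)}\mu^{F'(Q)}\mid U\right]=\theta^{U(Q)}.
$$
Thus $\sum_Q\lambda^{F(Q)}\mu^{F'(Q)}$ has conditional expectation $Z_\tau$. One of its terms equals $\lambda^{F(P\cap E_\tau)}\mu^{F'(P\cap E_\tau)}$. Taking logarithms and applying Jensen's inequality gives
$$
\log\lambda\cdot\mathbb E F(P\cap E_\tau)-\log(1/\mu)\,\mathbb E F'(P\cap E_\tau)\le\mathbb E\log Z_\tau.
$$
Now integrate over $\tau$. Each $e$ belongs to $E_\tau$ for an interval of length $s_e$. Since $F'$ is independent of $P$, we have $\mathbb E\sum_{e\in P}s_eF'_e=LT\,\mathbb E|P|$, and (1) follows. ∎

## 3 Filtering by acyclicity

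To apply Lemma 1, we need an upper bound on $Z_\tau$ and a lower bound on the number of early constraints that are kept. For graphs, both can be read from the vertex degrees.

### 3.1 Counting patterns

Let $h_\tau$ be the number of distinct tails of edges in $E_\tau$ plus the number of distinct heads. We adapt the classical fact that an acyclic orientation is determined by its degree sequence (see Stanley, 1980).

**Lemma 2.** *In the graph setting, $Z_\tau\le(1-\sqrt\theta)^{-h_\tau}$.*

*Proof.* Give each edge $e$ weight $U_e$. For $Q\subseteq D_\tau$, record the weighted out-degree in $Q$ of every tail and the weighted in-degree in $Q$ of every head. This gives a vector $z(Q)$ of $h_\tau$ non-negative integers, with sum $2U(Q)$.

Suppose that $Q$ consists of the edges of $D_\tau$ that go forward in an order placing each vertex $v$ at position $w_v$. Then $Q$ is the unique maximizer, over $S\subseteq D_\tau$, of
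$$
\sum_{e=(u,v)\in S}U_e\,(w_v-w_u),
$$
because the summand is positive on $Q$ and negative elsewhere. This sum depends on $S$ only through $z(S)$. Distinct sets in the definition of $Z_\tau$ therefore have distinct vectors, and
$$
Z_\tau\le\sum_{z\in\mathbb Z_{\ge0}^{h_\tau}}\theta^{\|z\|_1/2}=(1-\sqrt\theta)^{-h_\tau}.\qquad∎
$$

### 3.2 A guarantee for every graph

**Theorem 3.** *On every directed graph with $m$ edges and no loops, Algorithm 1 satisfies $\mathbb E|K|\ge m/500$.*

*Proof.* An edge that lies on no cycle is always kept, and affects no other decision. We may therefore assume that every edge lies on a cycle.

A cycle through $e=(u,v)$ uses one of the edges entering $u$ and one of the edges leaving $v$. Let $\Gamma_e$ be the smaller of these two sets, and choose
$$
s_e=|\Gamma_e|=\min\{\deg^-(u),\deg^+(v)\}\ge1.
$$
Note that $e\notin\Gamma_e$, and that $e$ is kept if it arrives before all edges of $\Gamma_e$. Hence $F_e\mathbf 1[e\in K]$ is at least the number of arrivals of $e$ in $[0,T/s_e]$ that precede every arrival in $\Gamma_e$. It follows that
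$$
\mathbb E\sum_{e\in K}s_eF_e\ge\sum_{e\in E}s_e\int_0^{T/s_e}\mathrm e^{-s_et}\,dt=(1-\mathrm e^{-T})\,m. \tag{2}
$$

Every tail of an edge in $E_\tau$ has in-degree at least $\tau$, and every head has out-degree at least $\tau$. Therefore
$$
\int_0^\infty h_\tau\,d\tau\le\sum_u\deg^-(u)+\sum_v\deg^+(v)=2m. \tag{3}
$$

Take $T=2$, $L=90$, $\mu=1/9$ and $\lambda=22.76$, so that $\theta=9/25$. Applying Lemma 1 to $P=K$, together with Lemma 2, (2) and (3), gives
$$
\frac{\mathbb E|K|}{m}\ge\frac{(1-\mathrm e^{-2})\log22.76-2\log(5/2)}{180\log9}\ge\frac{2.70-1.84}{396}>\frac1{500}.\qquad∎
$$

## 4 Filtering by linear feasibility

Acyclicity tests whether comparisons can be satisfied by *some* embedding. If dissimilarity is instead a linear function of a parameter vector, each comparison is a halfspace, and the natural test is feasibility. Half of any such system can be satisfied by a dedicated algorithm (Amaldi and Kann, 1995). In this section, we show that Algorithm 1 also satisfies a constant fraction.

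Define the *greedy basis* $B$ to consist of the constraints whose normals are not in the span of the normals of all earlier constraints. Then $B\subseteq K$. Indeed, for $e\in B$, some direction is orthogonal to all earlier normals and has positive inner product with $a_e$. Moving a feasible point far enough in that direction satisfies $e$ without changing any earlier constraint.

### 4.1 Counting patterns

The degree argument is no longer available, and we replace it by a weaker count.

**Lemma 4.** *Consider $N$ halfspaces, counted with multiplicity, whose normals lie in a subspace of dimension $n$. For $0<x\le1$,*
$$
\log\sum_Q2^{-|Q|}\le\frac n2\log\frac1x+xN+4n,
$$
*where $Q$ ranges over their distinct patterns.*

This is the sampling argument of Clarkson and Shor (1989), with the dependence on dimension made explicit; the proof is in Appendix A. The coefficient $n/2$ comes from the upper bound theorem for polytopes. Wagner and Welzl (2001) use the same phenomenon to study the mass cut off by a hyperplane through random points in general position.

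To overcome this coefficient, we need *more than half* of a basis, on average over all scales. Exactly half would not suffice. For even $d$, consider the constraints $p(1)\le0,\dots,p(m)\le0$ on the $d$ coefficients of a monic polynomial $p$ of degree $d$. Any $d/2$ of them can be satisfied while all others are violated, by placing double roots at the chosen points.

### 4.2 Choosing the scales

For normals in general position, a single scale is enough. Otherwise, sparse parts of the system may use up dimensions that belong to dense parts. We control this loss with the principal partition of a matroid (Fujishige, 1980), which Soto (2013) used for a related purpose in secretary problems.

Partition $E$ into blocks $S_1,S_2,\dots$ as follows. Let $V_j$ be the span of the normals in the first $j$ blocks, with $V_0=\{0\}$. Let $\operatorname{rk}_j(S)$ be the dimension spanned by the normals of $S$ modulo $V_{j-1}$. Among non-empty sets of remaining constraints, let $S_j$ be a largest maximizer of $|S|/\operatorname{rk}_j(S)$. Put
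$$
r_j=\operatorname{rk}_j(S_j),\qquad\delta_j=|S_j|/r_j,\qquad s_e=\delta_j\quad(e\in S_j).
$$

No remaining normal lies in $V_j$, since adding its constraint to $S_j$ would increase the ratio. The next step is therefore well defined. Also $\delta_{j+1}<\delta_j$, since otherwise $S_j\cup S_{j+1}$ would have been preferred to $S_j$. Thus $E_\tau$ is a union of initial blocks, and its normals span a space of dimension $n_\tau=\sum_{\delta_j\ge\tau}r_j$. We have
$$
\sum_{e\in E_\tau}\frac1{s_e}=n_\tau,\qquad\int_0^\infty n_\tau\,d\tau=\sum_j\delta_jr_j=m. \tag{4}
$$

**Lemma 5.** *With these scales,*
$$
\mathbb E\sum_{e\in B}s_e\,\mathbf 1[t_e\le12/s_e]\ge0.55\,m.
$$

*Proof.* Let $R_j(t)=\operatorname{rk}_j(\{e\in S_j:t_e\le t\})$. By the choice of $S_j$, at most $\delta_jR_j(t)$ of its members have normals in the span of its arrived members modulo $V_{j-1}$. An arrival of any other member increases $R_j$. Hence $R_j$ increases at rate at least $\delta_j(r_j-R_j)$, and
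$$
\mathbb E R_j(t)\ge r_j\left(1-\mathrm e^{-\delta_jt}\right). \tag{5}
$$
Moreover, the normals that have arrived from the first $j$ blocks span at least $\sum_{i\le j}R_i(t)$ dimensions.

We first ignore the deadline $12/s_e$. By time $t$, at least $\sum_jR_j(t)$ members of $B$ have arrived. The expected number of arrivals outside $E_\tau$ by that time is $t\sum_{\delta_j<\tau}\delta_jr_j$. Subtracting, and choosing $t=1/(2\tau)$, gives
$$
\mathbb E|B\cap E_\tau|\ge\sum_jr_j\,\phi\!\left(\frac{\delta_j}{2\tau}\right),\qquad\phi(x)=1-\mathrm e^{-x}-x\,\mathbf 1[x<1/2].
$$
Integrating over $\tau$ and substituting $x=\delta_j/(2\tau)$ yields
$$
\mathbb E\sum_{e\in B}s_e\ge\frac m2\int_0^\infty\frac{\phi(x)}{x^2}\,dx=\frac{1-\gamma+\log2}{2}\,m>0.557\,m, \tag{6}
$$
where $\gamma=0.5772\ldots$ is Euler's constant. To evaluate the integral, integrate by parts and use $\int_\eta^\infty\mathrm e^{-x}x^{-1}dx=-\gamma-\log\eta+o(1)$ as $\eta\to0$.

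Now call $e\in B$ *late* if $t_e>12/s_e$. Let $Y_\tau$ count the members of $B\cap E_\tau$ with $t_e>6/\tau$. Each of them increases the dimension spanned by the arrived normals of $E_\tau$. By (5),
$$
\mathbb EY_\tau\le\sum_{\delta_j\ge\tau}r_j\,\mathrm e^{-6\delta_j/\tau}\le\mathrm e^{-6}n_\tau.
$$
A late $e$ is counted by $Y_\tau$ for every $\tau\in[s_e/2,s_e]$. Therefore
$$
\mathbb E\sum_{e\text{ late}}s_e\le2\int_0^\infty\mathbb EY_\tau\,d\tau\le2\mathrm e^{-6}m<0.005\,m.
$$
Subtracting this from (6) proves the lemma. ∎

### 4.3 A dimension-free guarantee

The gap between $0.55$ and $1/2$ now gives the result. It holds even if an adversary chooses the solution after seeing the basis.

**Theorem 6.** *There is an absolute constant $c>0$ such that, for any $m$ halfspaces in any dimension,*
$$
\mathbb E\min\{|P|:P\text{ is a pattern containing }B\}\ge cm.
$$
*In particular, Algorithm 1 satisfies $\mathbb E|K|\ge cm$.*

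*Proof.* Let $P$ attain the minimum, with ties broken by a fixed rule. Take $T=12$, $L>2$, $\mu=1/4$ and $\lambda=(L+2)/4$, so that $\theta=1/2$. Since $B\subseteq P$, Lemma 5 gives $\mathbb E\sum_{e\in P}s_eF_e\ge0.55\,m$.

Apply Lemma 4 with $x=1/(L+1)$ to the system containing $U_e$ copies of each $e\in E_\tau$. By (4), its expected size is $12(L+1)n_\tau$. Hence
$$
\mathbb E\log Z_\tau\le\left(\tfrac12\log(L+1)+16\right)n_\tau.
$$
Lemma 1 and (4) now give
$$
12L\log4\cdot\mathbb E|P|\ge\left(0.55\log\frac{L+2}4-\frac12\log(L+1)-16\right)m.
$$
The right side is positive for a sufficiently large absolute constant $L$, such as $\mathrm e^{400}$. ∎

For the constraints $w_v-w_u\ge1$ of a directed graph, $B$ is the minimum spanning forest under the random weights $t_e$, with directions ignored. Thus even the worst total order that agrees with this forest agrees, in expectation, with a constant fraction of all edges.

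### 4.4 Connection to diagonal learning

Theorem 6 requires that the parameter vector be unrestricted. It fails for the diagonal metrics of McFee and Lanckriet, whose weights must be non-negative.

Let $H$ be an undirected graph on $\{1,\dots,m\}$. For each vertex $u$, require the origin to be closer to the indicator vector of the neighbors of $u$ than to the $u$th standard basis vector. For a diagonal metric $W$, this comparison reads
$$
W_{uu}\ge1+\sum_{v\sim u}W_{vv}.
$$
With non-negative weights, two adjacent vertices give contradictory comparisons, while an independent set is satisfied by its indicator vector.

Let $m=k^2$, and let $H$ be complete except for an independent set of size $k$. The filter keeps $k$ comparisons with probability $1/k$, and otherwise keeps one. It thus keeps fewer than two in expectation, although $\sqrt m$ can be satisfied.

## 5 Failure of the one-half guarantee

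We now return to graphs. A uniformly random vertex order keeps half of the edges in expectation, and one might expect the filter to do at least as well. We first show that it can do worse when inserting one vertex into a fixed order. We then build an almost acyclic graph in which nearly every edge takes part in such an insertion.

### 5.1 Inserting a single vertex

Suppose that $N$ vertices have already been ordered. A new vertex has an edge from the $i$th of them if $\sigma_i=+$, and an edge to it if $\sigma_i=-$.

**Definition (Insertion process).** Given a word $\sigma\in\{+,-\}^N$, positions $i<j$ *conflict* if $\sigma_i=-$ and $\sigma_j=+$. The insertion process scans the positions in uniformly random order, and keeps each one that conflicts with no position already kept.

**Lemma 7.** *For integers $\alpha,\beta\ge1$, let $\sigma=(-)^\alpha(+-)^\beta(+)^\alpha$. The expected number of positions kept is at most*
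$$
\beta+1+(\alpha-1)\frac{\sqrt{\alpha(\alpha+2\beta)}}{\alpha+\beta}.
$$

*Proof.* Suppose that both signs are kept. Every kept $+$ precedes every kept $-$, so the last kept $+$ lies in a middle pair, say the $i$th. At most $i+(\beta-i+1)=\beta+1$ positions are then kept. If only one sign is kept, the number is at most $\alpha+\beta$.

A position $j$ with $\sigma_j=+$ is kept if it is scanned before all of $1,\dots,j-1$. These record events are independent, with probabilities $1/j$. The probability that no $+$ is kept is therefore at most
$$
\prod_{j:\sigma_j=+}\left(1-\frac1j\right)=\frac{\alpha+2\beta}{2\alpha+2\beta}\prod_{i=0}^{\beta-1}\frac{\alpha+2i}{\alpha+2i+1}\le\frac{\sqrt{\alpha(\alpha+2\beta)}}{2(\alpha+\beta)}.
$$
The last step uses $x/(x+1)\le\sqrt{x/(x+2)}$ and telescopes. Reversing the word and exchanging the signs leaves it unchanged, so the same bound holds for the probability that no $-$ is kept. The lemma follows. ∎

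Already for $\alpha=2$ and $\beta=4$, fewer than $5.75$ of the $12$ positions are kept on average. If $N=2(\alpha+\beta)$ grows with $\beta/(\alpha+\beta)\to y$, the bound divided by $N$ tends to
$$
\tfrac12\left(y+(1-y)\sqrt{1-y^2}\right).
$$
At $y=1/\sqrt2$, this equals $\rho:=1/\sqrt2-1/4$. The insertion process is a discrete form of the interval shrinkage process of Kerov (1993), whose limiting law guided the choice of word.

### 5.2 An almost acyclic instance

It remains to impose the fixed order using a negligible fraction of the edges, without repeating any comparison.

**Theorem 8.** *For every $\varepsilon>0$, there is a directed graph with $m$ edges, no two of them parallel or opposite, such that:*

1. *some acyclic subgraph has at least $(1-\varepsilon)m$ edges;*
2. *with probability at least $1-\varepsilon$, Algorithm 1 keeps at most $(\rho+\varepsilon)m$ edges.*

*Proof.* By Lemma 7, fix a word $\sigma$ of length $N$ whose insertion process keeps at most $(\rho+\varepsilon/3)N$ positions in expectation. Fix an integer $k$ with $(2N^2+3)/k\le\varepsilon/3$. We will let $n\to\infty$.

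*Construction.* The *backbone* has main vertices $z_1,\dots,z_{Nk^4}$, divided into $N$ consecutive groups of size $k^4$. Each main vertex is joined to the next by $n^3$ directed paths of length two, each with its own middle vertex.

There are also $n^4$ *gadgets*. Each has its own $N$ *ports* $p_1,\dots,p_N$ and $k^5$ *probes*, and the following edges.

- If $\sigma_i=+$, there is an edge from every main vertex of group $i$ to $p_i$, and from $p_i$ to every probe of the gadget.
- If $\sigma_i=-$, there is an edge from every probe of the gadget to $p_i$, and from $p_i$ to every main vertex of group $i$.

The $m_0=Nk^5n^4$ edges at probes form an acyclic graph. There are at most $3m_0/k$ other edges, which proves the first claim.

The backbone is acyclic. A cycle can pass through a gadget only along a path
$$
z\to p_j\to v\to p_i\to z', \tag{7}
$$
where $v$ is a probe, $\sigma_j=+$, $\sigma_i=-$, and $z,z'$ lie in groups $j,i$ respectively.

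*The backbone is ordered first.* Let $t'=n^{-5/4}$. Let $\mathcal A$ be the event that, by time $t'$, no gadget has received four edges, and every two consecutive main vertices are joined by a fully arrived backbone path. An edge has arrived by then with probability between $t'/2$ and $t'$, so
$$
\Pr(\mathcal A^c)\le n^4(2Nk^5t')^4+Nk^4\exp(-n^3t'^2/4)\longrightarrow0.
$$
On $\mathcal A$, no path (7) has arrived by time $t'$, so every edge that has arrived is kept. From then on, the kept graph contains a path through the main vertices in order. Since it stays acyclic, every kept path between main vertices goes forward.

*Most gadgets attach in time.* Let $t''=k^{-3}$, which exceeds $t'$ for large $n$. Call a gadget *good* if, by time $t''$, each of its ports has received an edge joining it to the backbone, and none of its probes has received two edges. Different gadgets are good independently, and each fails with probability at most
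$$
N\mathrm e^{-k}+k^5\binom N2k^{-6}\le\frac{2N^2}k.
$$

*Probes follow the insertion process.* Assume $\mathcal A$, and consider a probe $v$ in a good gadget. Identify its edges with the positions of $\sigma$. Up to time $t''$, no cycle can pass through the gadget, so all of its arriving edges are kept.

After time $t''$, each conflicting pair $i<j$ has a kept path from $p_i$ to $p_j$ through the backbone. An edge at $v$ is therefore rejected if it conflicts with a kept edge at $v$.

Conversely, suppose that an edge at $v$ is rejected. It closes a cycle consisting of a path (7) through $v$ and a kept path from $z'$ to $z$. The latter goes forward, so $i<j$, and the two edges at $v$ conflict. Thus the decisions at $v$ are exactly those of the insertion process.

*Counting.* For every probe $v$, let $X_v$ be the number of positions kept by the insertion process under the arrival order of the edges at $v$. These variables are independent and identically distributed. If $f$ is the fraction of gadgets that are not good, then on $\mathcal A$,
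$$
|K|\le\sum_vX_v+fm_0+\frac{3m_0}k.
$$
By the law of large numbers and the choices of $\sigma$ and $k$, the right side is at most $(\rho+\varepsilon)m_0$ with probability tending to 1. Since $m_0\le m$, the second claim follows. ∎

This graph can be realized by triadic comparisons. Add a query item $o$, and replace each edge $(u,v)$ by $(o,u,o,v)$. Place $o$, the $+$ ports, the probes and the $-$ ports at $0,1,2,3$ on a line, and place the other items arbitrarily. This satisfies a $1-\varepsilon$ fraction of the comparisons with unit margin. Yet with probability at least $1-\varepsilon$, every embedding that satisfies the filtered set, in any dimension, has accuracy at most $\rho+\varepsilon$ on the original comparisons.

## 6 Conclusion

Random order is enough to make greedy filtering a constant-factor approximation, both for acyclic subgraphs and for linear inequalities. It does not make the filter robust: an arbitrarily small fraction of bad comparisons can leave it worse than a random ranking. If the factor 1/2 is needed, it suffices to fix any vertex order and scan the larger of the forward and backward edge sets first.

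We have not determined the exact worst-case ratio. For graphs it lies between $1/500$ and $1/\sqrt2-1/4$, and the constant obtained in Theorem 6 is far smaller. Both lower bounds ignore the randomness of all but the earliest decisions, so an analysis of the later ones may narrow the gap.

## Appendix A. Patterns of halfspaces

We use the upper bound theorem (McMullen, 1970) in the following form. An $n$-dimensional polytope with at most $M$ facets has at most
$$
\binom{M-\lceil n/2\rceil}{\lfloor n/2\rfloor}+\binom{M-\lfloor n/2\rfloor-1}{\lceil n/2\rceil-1}\le2\binom M{\lfloor n/2\rfloor}
$$
vertices.

*Proof of Lemma 4.* If $n=0$, then $N=0$ and there is nothing to prove. Otherwise, project onto the subspace containing the normals, and work in $\mathbb R^n$.

Choose a witness point for each pattern. Decrease the offsets $b_e$ slightly, so that the witnesses retain their patterns and lie on no bounding hyperplane. Enclose them in the interior of a simplex $\Delta$. Including its facets, there are $M=N+n+1$ hyperplanes. Perturb them into general position, again without changing the patterns of the witnesses. The witnesses then lie in distinct full-dimensional cells inside $\Delta$.

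Map each of these cells to its lowest vertex in a generic direction. This map is injective, because a vertex is the lowest point of only one of the $2^n$ orthants around it. Let $\ell(p)$ be the number of the $N$ halfspaces containing a vertex $p$ in their interior. If $p$ is a vertex of the cell with pattern $Q$, then $\ell(p)\le|Q|$. Therefore
$$
\sum_Q2^{-|Q|}\le\sum_p2^{-\ell(p)},
$$
where $p$ ranges over the vertices of the arrangement in $\Delta$.

Select each halfspace independently with probability 1/2, and remove the interiors of the selected ones from $\Delta$. By general position, what remains is empty or is an $n$-dimensional polytope with at most $M$ facets. The point $p$ is one of its vertices if all halfspaces with $p$ on their boundary are selected, and none with $p$ in their interior is selected. This has probability at least $2^{-n-\ell(p)}$. By the upper bound theorem,
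$$
\sum_p2^{-\ell(p)}\le2^{n+1}\binom M{\lfloor n/2\rfloor}\le2^{n+1}x^{-n/2}\,\mathrm e^{xM}.
$$
Taking logarithms, and using $x\le1$ and $(n+1)(1+\log2)\le4n$, completes the proof. ∎

## References

E. Amaldi and V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, 147, 1995.

B. Berger and P. W. Shor. Approximation algorithms for the maximum acyclic subgraph problem. In *Symposium on Discrete Algorithms*, 1990.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5, 1980.

V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar. Beating the random ordering is hard: every ordering CSP is approximation resistant. *SIAM Journal on Computing*, 40, 2011.

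S. V. Kerov. Transition probabilities for continual Young diagrams and the Markov moment problem. *Functional Analysis and Its Applications*, 27, 1993.

J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for ε-nets. *Discrete & Computational Geometry*, 7, 1992.

A. Kontorovich and K. G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.

B. McFee and G. Lanckriet. Learning multi-modal similarity. arXiv:1008.5163, 2010.

P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 1970.

J. A. Soto. Matroid secretary problem in the random-assignment model. *SIAM Journal on Computing*, 42, 2013.

R. P. Stanley. Decompositions of rational convex polytopes. *Annals of Discrete Mathematics*, 6, 1980.

T. N. Tideman. Independence of clones as a criterion for voting rules. *Social Choice and Welfare*, 4, 1987.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.

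N. Veldt. Growing a random maximal independent set produces a 2-approximate vertex cover. In *Symposium on Simplicity in Algorithms*, 2024.

U. Wagner and E. Welzl. A continuous analogue of the upper bound theorem. *Discrete & Computational Geometry*, 26, 2001.

Y. Zhou. The optimal constant for minimum weight feedback arc sets in oriented graphs. arXiv:2607.20996, 2026.
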